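\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fV}{\mathbb{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\spay}{s_{\mathrm{pay}}}
\newcommand{\swait}{s_{\mathrm{wait}}}
\newcommand{\VT}{V^{\star,T}}
\newcommand{\hatpi}{\widehat{\pi}}
\newcommand{\hatV}{\widehat{V}}
\newcommand{\otil}{\tilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathsf{u}}
\newcommand{\norm}[1]{\|#1\|}

\title{Reaching Goals on Time is Harder: A Quadratic Threshold for Learning Stationary Policies in the Stochastic Shortest Path}
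\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning in the Stochastic Shortest Path (SSP) problem with $S$ states, $A$ actions and a generative model, against the benchmark of stationary policies whose expected hitting time is at most $T$ from every state. The known minimax-optimal algorithm returns a non-stationary policy. We ask for a stationary policy with hitting time at most $L$, and show that the problem changes abruptly at $L\approx T^2$, up to logarithmic factors. Below this threshold, any learner needs $\Omega(S^2A/T^4)$ samples even for constant accuracy, and the planning problem is NP-hard. Above it, we give a polynomial-time algorithm whose sample complexity is linear in $SA$, with dominating term $\tilde O(T^3SA/\epsilon^2)$.

We also characterize the case of an almost exact deadline. For $L=T+\epsilon$ the minimax sample complexity is $\tilde\Theta(T^3S^2A/\epsilon^2)$. For $L=T$ learning is impossible, even if some policy has hitting time $T/2$.

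Finally, we show that the threshold has a structural counterpart. There is always one stationary policy with hitting time $\tilde O(T^2)$ that matches the benchmark from all states at once, and the exponent $2$ cannot be lowered.
\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path (SSP) problem, an agent has to reach a goal state at the smallest expected cost. Since the problem has no built-in horizon, a cheap policy can be arbitrarily slow. \citet{chen2023reaching} proved that this makes the optimal policy unlearnable when costs can be zero, even with a generative model. Building on \citet{tarbouriech2021sample}, they therefore measure the learner against the class $\Pi_T$ of stationary policies that reach the goal in at most $T$ expected steps from every state. They show that the minimax sample complexity of this task is $\tilde\Theta(TB_{\star,T}^2SA/\epsilon^2)$ up to lower order terms, where $B_{\star,T}\le T$ is the largest cost of the benchmark.

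This guarantee concerns only the cost of the output, which need not resemble a member of $\Pi_T$. The policy of \citet{chen2023reaching} is periodic, so it has to read a clock. The policy of \citet{tarbouriech2021sample} is stationary, but it comes from perturbing the costs by about $\epsilon/T$, which bounds its hitting time only by $O(T^2/\epsilon)$. In applications such as routing tables and feedback controllers, one wants a rule that depends on the current state alone and also arrives on time.

Existing theory suggests that this should come for free. Every finite occupancy measure is realized by a stationary policy \citep{altman1999constrained}, and constrained MDPs are as easy to learn as unconstrained ones once a small violation is tolerated \citep{vaswani2022near}. Our first question is whether this intuition is right.

\begin{center}
\textit{Question 1: Do a number of samples linear in $SA$ suffice to learn a stationary policy\\ that is as cheap as those in $\Pi_T$ and about as fast?}
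\end{center}

The answer is negative, by a wide margin. Let $L$ be the hitting time allowed to the output. For $L=T$ no learner exists. For $L=T+\epsilon$ the minimax sample complexity is $\tilde\Theta(T^3S^2A/\epsilon^2)$, which is the price of estimating the entire transition kernel. More importantly, the quadratic dependency on $S$ does not go away for $L=100T$, or even for $L=T^{1.99}$: we prove an $\Omega(S^2A/T^4)$ lower bound for all $L\le T^2/\mathrm{polylog}(S)$. In the same range, finding the policy is NP-hard when the model is known. To our knowledge, no lower bound superlinear in $S$ was known for SSP with a generative model and a single known cost function. This raises a second question.

\begin{center}
\textit{Question 2: How much delay must be accepted for stationary policies to be efficiently learnable?}
\end{center}

We show that a quadratic delay is enough. For $L=\otil(T^2)$, with only logarithmic dependency on $1/\epsilon$, we give a polynomial-time algorithm whose sample complexity is linear in $SA$. Its dominating term equals the worst case of the minimax rate for unrestricted outputs. The statistical and the computational barriers thus disappear at the same point; see Table~\ref{tab:results}.

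Finally, we consider the criterion of \citet{chen2023reaching} in its original form, where the cost has to be matched from all states simultaneously. We prove that the hitting time a stationary policy needs for this is $\tilde\Theta(T^2)$ in the worst case. A periodic policy needs only $\otil(T)$, so the clock in their output cannot be removed without a quadratic slowdown.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Hitting time of the output & Lower Bound & Upper Bound & Planning\\
\hline\hline
$L=T$ & not learnable (Thm.~\ref{thm:exact}) & -- & NP-hard\\
\hline
$L=T+\epsilon$ & $T^3S^2A/\epsilon^2$ (Thm.~\ref{thm:near}) & $T^3S^2A/\epsilon^2$ (Thm.~\ref{thm:near}) & NP-hard\\
\hline
$T+\epsilon\le L\ll T^2$ & $S^2A/T^4$ (Thm.~\ref{thm:lower}) & $T^3S^2A/\epsilon^2$ (Thm.~\ref{thm:near}) & NP-hard (Thm.~\ref{thm:np})\\
\hline
$L\gg T^2$ & $T^3SA/\epsilon^2$ $(\ast)$ & $T^3SA/\epsilon^2$ (Thm.~\ref{thm:upper}) & polynomial\\
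\hline
\end{tabular}
\caption{\small Sample complexity of learning a stationary policy that competes with $\Pi_T$. Logarithmic factors are hidden, also in $\ll$ and $\gg$. The last upper bound omits the terms $T^6SA/\epsilon+T^6/\epsilon^2$. The bound $(\ast)$ is from \citet[Section 3.2]{chen2023reaching}, whose proof uses only the value at the initial state.}
\label{tab:results}
\end{table}

\section{Preliminaries}

An SSP instance $\calM=(\calS,\calA,g,c,P)$ has $S$ non-goal states, $A$ actions, an absorbing and cost-free goal $g\notin\calS$, costs $c(s,a)\in[0,1]$, and transition distributions $P_{s,a}$ over $\calS_+=\calS\cup\{g\}$. We fix an initial state $\sinit$. Only $P$ is unknown. The learner has a generative model, which answers a query $(s,a)$ with an independent draw from $P_{s,a}$.

Let $\tau$ be the number of steps taken to reach $g$. For a policy $\pi$ started at $s$, we write $T^\pi(s)$ for the expectation of $\tau$ and $V^\pi(s)$ for the expected total cost. A \emph{stationary} policy draws its action from a distribution $\pi(\cdot|s)$ that depends only on the current state. As in \citet{chen2023reaching}, let
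\[
\Pi_T=\{\pi\text{ stationary}:\norm{T^\pi}_\infty\le T\},\qquad \VT(s)=\min_{\pi\in\Pi_T}V^\pi(s),
\]
and let $\pi^\star_{T,s}$ be a minimizer. We assume $\Pi_T\neq\emptyset$, so that $\VT\le T$. A policy is \emph{$(\epsilon,T)$-optimal} if $V^\pi(s)\le\VT(s)+\epsilon$ for all $s$.

\paragraph{Learning objective} We require the output to be stationary and to meet a deadline $L\ge T$.

\begin{definition}[$(\epsilon,\delta,T,L)$-Correctness]
An algorithm is $(\epsilon,\delta,T,L)$-correct if, on every instance with $\Pi_T\ne\emptyset$, with probability at least $1-\delta$ it stops and returns a policy $\hatpi\in\Pi_L$ with $V^{\hatpi}(\sinit)\le\VT(\sinit)+\epsilon$. Its sample complexity is the largest number of queries it makes on instances with $S$ states and $A$ actions.
\end{definition}

The cost is evaluated at $\sinit$ so that a valid output, namely $\pi^\star_{T,\sinit}$, exists for every $L\ge T$. Theorem~\ref{thm:all} shows that this would fail if it were evaluated at all states.

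\paragraph{Other notation} Throughout, $\epsilon\in(0,1]$. The symbols $O,\Omega,\Theta$ hide universal constants, and a tilde also hides logarithmic factors. We use $C$ for a sufficiently large universal constant that may differ between statements. For a distribution $P$ and a function $f$, $Pf$ and $\fV(P,f)$ are the mean and the variance of $f$ under $P$. Functions on $\calS$ are extended by $f(g)=0$. For stationary $\pi$, $P_\pi$ and $c_\pi$ are the induced kernel and cost. Total variation distance is denoted by $\TV$, and $[n]=\{1,\dots,n\}$.

\section{Lower Bounds below the Quadratic Threshold}\label{sec:lower}

This section contains three lower bounds that rest on one construction. Every hard instance admits a policy with hitting time at most $T/2$, so the difficulty is not caused by a barely feasible deadline.

\subsection{Lower Bound on the Sample Complexity}

\begin{theorem}\label{thm:lower}
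For any $A\ge2$, $T\ge2$, $S\ge T^4$ and $L$ with $T\le L\le T^2/(C\ln^4S)$, every $(1,\frac13,T,L)$-correct algorithm has sample complexity $\Omega(S^2A/T^4)$. The same holds if the stationary output is asked to satisfy $\Prob(\tau>L)\le1/T$ from $\sinit$, in place of $\hatpi\in\Pi_L$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The second statement shows that the bound is not due to states that the policy never visits.

\paragraph{Dependency on $S$} Let $S\to\infty$ with $T=S^{o(1)}$ and $\ln S=T^{o(1)}$, fix $\epsilon$, and put $L=T^\alpha$. Together with Theorems~\ref{thm:upper} and~\ref{thm:near}, the result says that the minimax sample complexity is $S^{2\pm o(1)}A$ for every $\alpha\in(1,2)$, and at most $S^{1+o(1)}A$ for every $\alpha>2$, up to logarithmic factors in $A$.

\paragraph{Proof Sketch} The agent starts at the left end of a corridor of $k\approx T$ layers. At the left end it can reach the goal by paying $\Theta(T)$. At the right end it can wait for a free exit, which appears with probability $\Theta(1/T^2)$ per step. A good plan is to walk to the right, wait for $\Theta(T)$ steps, and walk back if no exit appeared. This takes time $O(T)$ and saves a constant amount of cost.

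To follow the plan, the agent has to know in which direction it is walking. In our instance each layer has many cells, and the direction is chosen in the cell. An agent arriving from the right lands in a uniformly random cell. An agent arriving from the left picks one of about $SA/k$ distributions over the cells. One of them is supported on a small hidden set. With that distribution, the identity of the cell reveals the direction of arrival, and a stationary policy can carry out the plan.

All the other distributions are within total variation distance $1/3$ of uniform. If the policy mostly uses those, the direction is forgotten at a constant rate. We show that a round trip then takes $\tilde\Omega(k^2)$ steps, however the drift is tuned along the corridor. The learner must therefore identify the special distribution. By moment matching, each candidate has to be sampled $S/\mathrm{poly}(T)$ times before it can be ruled out.

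\subsection{Lower Bound on the Computational Complexity}

The direction can also be hidden in a combinatorial problem, which gives the following (Appendix~\ref{app:np}).

\begin{theorem}\label{thm:np}
Fix integers $T,L$ with $C\le T\le L\le T^2/(C\ln^2T)$. Given a fully specified SSP with four actions and $\Pi_T\neq\emptyset$, it is NP-hard to distinguish $\VT(\sinit)\le T/10-2$ from $V^{\star,L}(\sinit)>T/10-1$. Hence no $(1,\frac13,T,L)$-correct algorithm runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\subsection{Hitting Time of Stationary $(\epsilon,T)$-optimal Policies}

If the cost has to be matched from all states, then below the threshold a valid output may not exist at all.

\begin{theorem}\label{thm:all}
\emph{(i)} Every SSP with $\Pi_T\ne\emptyset$ has a stationary $(\epsilon,T)$-optimal policy $\pi$ with $\norm{T^\pi}_\infty\le 8T^2\big(2+\ln\frac{2ST^2}{\epsilon}\big)$.
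\emph{(ii)} For every $T\ge C$ there is an SSP with $O(T)$ states, three actions and $\Pi_T\ne\emptyset$ in which every stationary $(1,T)$-optimal policy has $\norm{T^\pi}_\infty=\Omega(T^2/\ln^2T)$.
\end{theorem}

See Appendix~\ref{app:all} for the proof. Part (i) improves the dependency on $\epsilon$ exponentially over the bound $O(T^2/\epsilon)$ given by cost perturbation. Part (ii) shows that the factor $T^2$ in that bound is necessary, up to logarithms.

\section{Algorithm above the Quadratic Threshold}\label{sec:alg}

Our algorithm first learns a periodic policy $\nu$, which we call the teacher, through the finite-horizon reduction of \citet{chen2023reaching}. Here $\calM_{H,c_f}$ denotes the instance $\calM$ stopped after $H$ steps with terminal cost $c_f$. The algorithm then simulates the teacher and returns its empirical action frequencies, with the clock discarded. A small share of the simulations is started from every state, so that the output is fast everywhere.

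\begin{algorithm}[t]
\caption{Plan and Clone}\label{alg:clone}
\small
\textbf{Input:} hitting time bound $T$, accuracy $\epsilon\in(0,1]$, failure probability $\delta\in(0,1)$.

\textbf{Define:} $H=\lceil4T\ln\frac{32T}{\epsilon}\rceil$, $c_f(s)=4T\,\mathbb{I}\{s\ne g\}$, $\iota=\lceil C\ln\frac{2SAT}{\epsilon\delta}\rceil$, $\Lambda=\iota H$, $n_0=\iota^2\Lambda^4$, $n_1=\lceil\iota^4\Lambda^5(\frac S\epsilon+\frac1{\epsilon^2})\rceil$.
\begin{enumerate}
\item Compute an $\frac\epsilon4$-optimal policy of $\calM_{H,c_f}$ with failure probability $\frac\delta2$ (Lemma~\ref{lem:fh}). Let $\nu$ repeat it with period $H$.
\item Simulate $n_1$ trajectories of $\nu$ from $\sinit$, and $n_0$ more from each $s\in\calS$. Cut every trajectory after $\Lambda$ steps.
\item Let $\N(s,a)$ be the number of times $a$ was played at $s$ in these trajectories, and $\N(s)=\sum_a\N(s,a)$.
\end{enumerate}
\textbf{Output:} the stationary policy $\hatpi(a|s)=\N(s,a)/\N(s)$.
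\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:clone} is $(\epsilon,\delta,T,L)$-correct for $L=\iota\Lambda^2=O\big(T^2\ln^5\frac{2SAT}{\epsilon\delta}\big)$. It runs in time polynomial in $S,A,T,\frac1\epsilon,\ln\frac1\delta$, and its sample complexity is
\[
\otil\Big(\frac{T^3SA}{\epsilon^2}+\frac{T^6SA}{\epsilon}+\frac{T^6}{\epsilon^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The first term dominates when $SA\ge T^3$ and $\epsilon\le T^{-3}$, and it equals the rate of \citet{chen2023reaching} for $B_{\star,T}=\Theta(T)$.

The bound on the hitting time comes from conductance. A trajectory of the teacher that enters a set of states leaves it within $\otil(T)$ steps. The cloned policy forgets individual trajectories but keeps the aggregate flows, so every set has conductance $\tilde\Omega(1/T)$. Cheeger's inequality turns this into a hitting time of $\otil(T^2)$. By Section~\ref{sec:lower}, no algorithm that is efficient in samples or in time can avoid the quadratic loss of this step.

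\section{Bounds for an Almost Exact Deadline}\label{sec:near}

We now turn to the other end of the range. In a standard constrained MDP, a strictly feasible policy makes it possible to learn with no violation at all \citep{vaswani2022near}. This is false for $\Pi_T$.

\begin{theorem}\label{thm:exact}
For $T>100$ and $\delta<\frac12$, no algorithm is $(1,\delta,T,T)$-correct, even on instances with three states, two actions and $\Pi_{T/2}\ne\emptyset$.
\end{theorem}

A small violation restores learnability, and in this case we obtain matching bounds in all parameters.

\begin{theorem}\label{thm:near}
There is an $(\epsilon,\delta,T,T+\epsilon)$-correct algorithm with sample complexity $\otil(T^3S^2A/\epsilon^2)$. For $S\ge C$, $A\ge2$ and $T\ge C\ln S$, every $(\epsilon,\frac13,T,T+\epsilon)$-correct algorithm has sample complexity $\Omega\big(T^3S^2A/(\epsilon^2\ln^4S)\big)$.
\end{theorem}

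Both theorems are proved in Appendix~\ref{app:near}. The algorithm solves the constrained problem in the empirical model. It is not computationally efficient, in line with Theorem~\ref{thm:np}.

\section{Conclusion}

We have shown that learning a stationary policy that competes with $\Pi_T$ has a threshold at hitting time $\tilde\Theta(T^2)$. Below it the sample complexity is quadratic in $S$ and planning is NP-hard. Above it the sample complexity is linear in $S$ and learning takes polynomial time. Two questions remain open. For $T+\epsilon<L\ll T^2$, our bounds agree in $S$ and $A$ but differ by polynomial factors in $T$ and $1/\epsilon$. Moreover, Theorem~\ref{thm:all}(i) relies on a fixed-point argument, and we do not know whether its all-state guarantee can be attained in polynomial time or with a number of samples linear in $SA$.

\appendix

\section{Related Work}

The closest works are \citet{tarbouriech2021sample} and \citet{chen2023reaching}, which introduced benchmarks with bounded hitting time but place no such bound on the output. Constrained MDPs whose objective and constraints share an initial distribution are linear programs over occupancy measures. For those, the $S^2A$ upper bound of \citet{hasan2021} was reduced to $SA$ by \citet{vaswani2022near}. Theorem~\ref{thm:near} rules out such an improvement when the constraint holds at every state. Constraints of this kind appear in safe reinforcement learning \citep{geibel2005} and in planning with participation constraints \citep{zhang2022}. The latter work observes that history-independent policies can be suboptimal, and proves NP-hardness of exact optimization over deterministic policies. \citet{lu2026} study chance constraints with a generative model and prove lower bounds linear in $SA$. A lower bound quadratic in $S$ is known for reward-free exploration \citep{jin2020reward}, where the learner has to serve all reward functions.

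Several of our tools come from elsewhere. The fact that remembering a direction speeds up a walk quadratically, and that conductance limits this gain, is the theme of lifted Markov chains \citep{chen1999lifting,diaconis2000}. Lemma~\ref{lem:cheeger} is a perturbed form of the Cheeger inequality of \citet{lawler1988}. Lemma~\ref{lem:trip} is a bound in the spirit of \citet{carne1985} and \citet{varopoulos1985}, proved with the exponential weights of \citet{davies1987}. Lemma~\ref{lem:prior} follows the moment-matching method for support size and $L_1$ distance \citep{valiant2011,jiao2018,wu2019}. Lemma~\ref{lem:fh} uses the variance reduction of \citet{sidford2018}. We prove the versions that we need.

\section{Omitted Details in Section~\ref{sec:lower}}

In all constructions $B=T/10$. Unspecified actions duplicate a specified one, and unused states lead directly to $g$. The state $\spay$ has cost $1$, moves to $g$ with probability $1/B$, and otherwise stays in place. All other costs are zero. Hence $V^\pi(s)$ equals $B$ times the probability of visiting $\spay$.

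\subsection{Corridor Instances}

A \emph{corridor} consists of disjoint layers $1,\dots,k$. Each layer has a left entrance, a right entrance, a set of \emph{cells}, and possibly other states. From any state of a layer and under any actions, the process stays in the layer until it reaches a cell, which takes at most $\ell-1$ steps. A cell has two actions. Action \textsf{right} leads to the left entrance of the next layer, or to a state $\swait$ if the layer is $k$. Action \textsf{left} leads to the right entrance of the previous layer, or to $\spay$ if the layer is $1$. We require $B\ge10$ and $k\ell\le B$.

At $\swait$, action \textsf{wait} leads to $g$ with probability $p=4/B^2$ and otherwise stays in place. Action \textsf{leave} leads to the right entrance of layer $k$. The initial state is the left entrance of layer $1$. Always playing \textsf{left} and \textsf{leave} gives hitting time at most $2B+1\le T/2$.

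We call one visit to a layer a \emph{passage}. Fix a stationary policy. Let $f_i$ be the probability that a passage from the left entrance of layer $i$ ends with \textsf{right}. Let $b_i$ be the probability that a passage from its right entrance ends with \textsf{left}. Let $\theta_n$ be the probability of reaching $\swait$ from $\sinit$ within $n$ passages. Let $\theta'_n$ be the probability of reaching $\spay$ from the right entrance of layer $k$ within $n$ passages and without visiting $\swait$.

\begin{lemma}\label{lem:trip}
Let $\gamma\in(0,1]$. If $f_i+b_i\le2-\gamma$ for all $i$, then $\theta_n\theta_n'\le n^2\exp\big(-\frac{\gamma k^2}{4n}\big)$ for all $n\ge1$.
\end{lemma}
\begin{proof}
We may assume that $n\ge k$ and that all $f_i,b_i$ are positive, since otherwise the product is zero. Number the gaps around the layers $0,\dots,k$, so that layer $i$ separates gaps $i-1$ and $i$. A passage through layer $i$ moves the agent between these two gaps according to
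\[
K_i=\begin{pmatrix}1-f_i&f_i\\ b_i&1-b_i\end{pmatrix}.
\]
The next passage, if any, is through the other layer adjacent to the new gap, which has the opposite parity. Let $K_{\rm odd}$ and $K_{\rm even}$ be the block-diagonal matrices on $\{0,\dots,k\}$ formed by the $K_i$ of each parity, with a diagonal entry $1$ for any uncovered gap. Summing over sequences of gaps, the probability of crossing from left to right in exactly $j$ passages is at most the $(0,k)$ entry of a product of $j$ such matrices. The same holds from right to left with the $(k,0)$ entry.

Let $w_0=1$ and $w_i=w_{i-1}f_i/b_i$. For $|a|\le1$, conjugate by the diagonal matrix with entries $\sqrt{w_i}\,e^{ai}$. Dropping the index, each block becomes
\[
\begin{pmatrix}1-f&\sqrt{fb}\,e^{-a}\\ \sqrt{fb}\,e^{a}&1-b\end{pmatrix}.
\]
This matrix has eigenvalues $1$ and $\rho=1-f-b$, and squared Frobenius norm $1+\rho^2+4fb\sinh^2a$. Its singular values $\sigma_1\ge\sigma_2$ therefore satisfy $\sigma_1\ge1$, $\sigma_1\sigma_2=|\rho|$, and
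\[
(\sigma_1^2-1)(1-\sigma_2^2)=4fb\sinh^2a.
\]
We have $1-\sigma_2^2\ge1-\rho^2=(f+b)(2-f-b)\ge\gamma(f+b)$, and $4fb\le2(f+b)$. Thus $\sigma_1^2\le1+2\sinh^2(a)/\gamma$, which gives $\sigma_1\le e^{2a^2/\gamma}$.

So every entry of a conjugated product of at most $n$ matrices is at most $e^{2a^2n/\gamma}$. Using this with both signs of $a$ and summing over $j\le n$, we get for $a\in[0,1]$
\[
\theta_n\le n\,w_k^{1/2}e^{-ak+2a^2n/\gamma},\qquad \theta'_n\le n\,w_k^{-1/2}e^{-ak+2a^2n/\gamma}.
\]
Multiply the two bounds and take $a=\gamma k/(4n)$.
\end{proof}

Given $\gamma$, we set $n=\lfloor\gamma k^2/(32\ln B)\rfloor$, which is positive in all applications. Since $k\le B$, under the hypothesis of Lemma~\ref{lem:trip} we have
\begin{equation}\label{eq:trip}
pn\le\tfrac18,\qquad n\,\theta_n\theta'_n\le B^6\cdot B^{-8}=B^{-2}.
\end{equation}

\begin{lemma}\label{lem:corridor}
\emph{(a)} If some stationary policy has $f_i=1$ and $b_i\ge1-\frac1{2k}$ for all $i$, then $\VT(\sinit)\le B-2$.

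\emph{(b)} If a stationary policy $\pi$ has $f_i+b_i\le2-\gamma$ for all $i$ and $V^\pi(\sinit)\le B-1$, then $\Prob(\tau>n)\ge\frac1{4B}$ from $\sinit$, and $\norm{T^\pi}_\infty\ge\frac{n}{4\ln(8B)}$.
\end{lemma}
\begin{proof}
(a) Use the given policy in the corridor, and play \textsf{leave} with probability $1/B$ at $\swait$. An agent moving right never turns. So from any state of the corridor it reaches $\swait$ or $\spay$ within $2k\ell\le2B$ steps. After \textsf{leave}, it returns to $\swait$ with probability at most $1/2$. The policy thus reaches $g$ in finite expected time, and its hitting time $t$ from $\swait$ satisfies $t\le B+2B+B+t/2$. Hence $t\le8B$, and all hitting times are at most $10B=T$. From $\sinit$ the policy reaches $\swait$ surely. It exits for free during its first stay with probability $\frac{(B-1)p}{1+(B-1)p}\ge\frac2B$, so its cost is at most $B-2$.

(b) Consider the following events about the first $n$ steps. Let $R$ be the event that $g$ is not reached, $Z$ that $\swait$ is visited, $G$ that $g$ is reached from $\swait$, and $E$ that $\swait$ and later $\spay$ are visited. There are at most $n$ actions at $\swait$ in this period, so \eqref{eq:trip} gives
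\[
\Prob(G)\le pn\,\Prob(Z)\le\tfrac12\Prob(Z),\qquad \Prob(E)\le\theta_n\cdot n\theta'_n\le B^{-2}.
\]
Since $Z\subseteq R\cup G\cup E$, it follows that $\Prob(G)\le\Prob(R)+B^{-2}$. The policy avoids $\spay$ with probability at least $1/B$, and this event is contained in $R\cup G$. Hence $1/B\le2\Prob(R)+B^{-2}$, and so $\Prob(R)\ge\frac1{4B}$. The last claim follows from Lemma~\ref{lem:tail}.
\end{proof}

\subsection{Hiding a Small Set}

Let $\unif$ be the uniform distribution on $[m]$.

\begin{lemma}\label{lem:prior}
Let $\beta,\eta\in(0,1]$, $m\ge2$, $r=\lceil3\log_2m\rceil$, and $M=7r^2/\eta$. Suppose that $m\ge CM^2\ln m$, and let $n_\star=\lfloor m/(16\beta^2M^2)\rfloor$. There are priors $\calD_0,\calD_1$ over distributions on $[m]$ with the following properties.
\begin{enumerate}
\item Every $P$ drawn from $\calD_0$ has $\TV(P,\unif)\le\beta/3$.
\item Every $P$ drawn from $\calD_1$ equals $(1-\beta')\unif+\beta'P'$, where $P'$ is supported on at most $2\eta m$ points and $|\beta'-\beta|\le\beta/100$. If $\beta=1$, then $\beta'=1$.
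\item Draw $P$ from the prior and then $n_\star$ independent samples from $P$. The laws of the samples under $\calD_0$ and $\calD_1$ are within total variation distance $1/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Matching moments.} Let $x_j=\cos(j\pi/r)$ for $0\le j\le r$, and $x_*=\cosh(1/r)$. Lagrange interpolation gives numbers $\lambda_j$, of sign $(-1)^j$, such that $h(x_*)=\sum_j\lambda_jh(x_j)$ for every polynomial $h$ of degree at most $r$. Taking $h=1$ gives $\sum_j\lambda_j=1$. Taking the Chebyshev polynomial of degree $r$ gives $\sum_j|\lambda_j|=\cosh1$. Hence, with $z=(1+\cosh 1)/2$,
\[
\mu_0=\frac1z\Big(\delta_{x_*}+\sum_{j\text{ odd}}|\lambda_j|\delta_{x_j}\Big),\qquad \mu_1=\frac1z\sum_{j\text{ even}}\lambda_j\delta_{x_j}
\]
are probability measures with the same first $r$ moments. The affine map $y(x)=1+2r^2(x_*-x)/\eta$ sends $x_*$ to $1$ and every $x_j$ into $[1/\eta,M]$. For $i\in\{0,1\}$, let $Y^{(i)}$ equal $y(x)$ with probability $\mu_i(\{x\})/y(x)$, and $0$ with the remaining probability. Both variables lie in $[0,M]$, have mean $1$, and share their first $r$ moments. Moreover, $\Prob(Y^{(0)}=1)=1/z>0.78$ and $\Prob(Y^{(1)}>0)\le\eta$.

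\emph{The priors.} Draw independent copies $Y_1,\dots,Y_m$ of $Y^{(i)}$, and let $\bar Y$ be their average. Let $P$ be proportional to the weights $w_v=1-\beta+\beta Y_v$. Then $P=(1-\beta')\unif+\beta'P'$, where $P'\propto Y$ and $\beta'=\beta\bar Y/(1-\beta+\beta\bar Y)$. The ratio $\beta'/\beta$ lies between $1$ and $\bar Y$.

Call the draw good if $|\bar Y-1|\le0.01$ and, in addition, at least $3m/4$ of the $Y_v$ equal $1$ (for $i=0$), or at most $2\eta m$ are positive (for $i=1$). By Hoeffding's inequality and the assumption on $m$, the draw is good with probability at least $1-m^{-2}$. Let $\calD_i$ be the law of $P$ given a good draw. Property 2 is immediate. Property 1 follows from $\TV(P,\unif)=\beta'\,\TV(P',\unif)\le1.01\beta(1-0.75/1.01)$.

\emph{Indistinguishability.} Let $t=(2\beta M)^{-2}$. For the unconditioned weights, draw independent counts $Z_v\sim\mathrm{Poi}(tw_v)$. Let $\ell_u$ be the likelihood ratio of $\mathrm{Poi}(t+u)$ to $\mathrm{Poi}(t)$, so that $\E[\ell_u\ell_{u'}]=e^{uu'/t}$ under $\mathrm{Poi}(t)$. Let $\Delta_j$ be the difference between the $j$-th moments of $t\beta(Y^{(0)}-1)$ and $t\beta(Y^{(1)}-1)$. By Cauchy--Schwarz, the squared $\ell_1$ distance between the two laws of one count is at most
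\[
\sum_{j\ge0}\frac{\Delta_j^2}{j!\,t^j}\le\sum_{j>r}4(t\beta^2M^2)^j\le4\cdot4^{-r}.
\]
So the two laws of the count vector are within total variation distance $m2^{-r}\le m^{-2}$. For a good draw, the total count is Poisson with mean at least $0.99\,tm$. It is therefore at least $n_\star=\lfloor tm/4\rfloor$ except with probability $m^{-2}$. Given the weights and the total count, listing the counted points in random order gives independent samples from $P$. The distance in property 3 is thus $O(m^{-2})$, which is at most $1/m$.
\end{proof}

\begin{lemma}\label{lem:needle}
In the setting of Lemma~\ref{lem:prior}, let $j^\star$ be uniform in $[N]$. Draw distributions $P_{i,j}$, for $i\in[k]$ and $j\in[N]$, independently from $\calD_1$ if $j=j^\star$ and from $\calD_0$ otherwise. A query to $(i,j)$ reveals a fresh sample from $P_{i,j}$ with probability $\rho$, and nothing otherwise. If an algorithm makes at most $Q$ queries and outputs a list of at most $k$ indices, then the list contains $j^\star$ with probability at most $\frac kN+\frac km+\frac{\rho Q}{Nn_\star}$.
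\end{lemma}
\begin{proof}
Give each pair $(i,j)$ a tape of independent samples, which are revealed in order. Consider a null run in which all distributions come from $\calD_0$ and the algorithm is stopped after $Q$ queries. Let $Q_j$ be the number of samples it reveals from the tapes with second index $j$. Then $\sum_j\E Q_j\le\rho Q$.

Couple the null run with the run for $j^\star=j$ as follows. They share all coins and all tapes with second index other than $j$. By property 3, the first $n_\star$ entries of the remaining $k$ tapes can be made to agree except with probability $k/m$. If they agree and $Q_j\le n_\star$, the two runs coincide. The success probability given $j^\star=j$ is thus at most $\Prob(j\text{ is in the null list})+k/m+\E Q_j/n_\star$. Now average over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The assumptions imply $T\ge C\ln^4S$. Let $\ell=\lceil\log_2S\rceil+2$ and $k=\lfloor B/\ell\rfloor=\Theta(T/\ln S)$. Let $m=\Theta(S/k)$ be the largest power of two with $3km+2\le S$.

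Each layer has $m$ cells, and its right entrance leads to a uniformly random cell. Its left entrance is the root of a complete binary tree with $m$ leaves, in which the actions select a child. The $N=mA$ pairs of a leaf and an action are indexed by $j$. In layer $i$, pair $j$ leads to a cell drawn from $P_{i,j}$. We draw the $P_{i,j}$ as in Lemma~\ref{lem:needle}, with $\beta=\rho=1$ and $\eta=\frac1{4k}$. Then $M=O(k\ln^2S)$, and the condition of Lemma~\ref{lem:prior} holds once $S$ exceeds a constant times $k^3\ln^5S=O(T^3\ln^2S)$. This follows from $S\ge T^4$.

Consider the policy that selects pair $j^\star$ in every layer $i$, and plays \textsf{right} exactly on the support of $P_{i,j^\star}$. It has $f_i=1$ and $b_i\ge1-2\eta=1-\frac1{2k}$. By Lemma~\ref{lem:corridor}(a), a valid output $\hatpi$ satisfies $V^{\hatpi}(\sinit)\le B-1$.

Let $\omega_i(j)$ be the probability that $\hatpi$ selects pair $j$ from the left entrance of layer $i$. Let $x_i(v)$ be the probability that it plays \textsf{right} at cell $v$ of that layer. Then
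\[
f_i+b_i=1+\sum_j\omega_i(j)(P_{i,j}-\unif)x_i\le1+\omega_i(j^\star)+\tfrac13(1-\omega_i(j^\star)).
\]
Suppose that $\omega_i(j^\star)\le1/2$ for all $i$. Then Lemma~\ref{lem:corridor}(b) applies with $\gamma=1/3$ and $n=\Omega(T^2/\ln^3S)$. For $C$ large enough we have $n>n/(4\ln(8B))>L$. Hence $\hatpi\notin\Pi_L$, and also $\Prob(\tau>L)\ge\frac1{4B}>\frac1T$. So the output is invalid under either requirement.

Therefore, whenever the output is valid, $j^\star$ belongs to the list $\{j:\omega_i(j)>1/2\text{ for some }i\}$. This list has at most $k$ elements and is determined by $\hatpi$. Since $k/N+k/m\le1/6$, Lemma~\ref{lem:needle} shows that success probability $2/3$ requires
\[
Q\ge\frac{Nn_\star}2=\Omega\Big(\frac{m^2A}{k^2\ln^4S}\Big)=\Omega\Big(\frac{S^2A}{k^4\ln^4S}\Big)=\Omega\Big(\frac{S^2A}{T^4}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

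\begin{proof}
A two-coloring of $[m]$ \emph{splits} a subset if the subset receives both colors. \citet{hastad2001} proved that, for any constant $\zeta>0$, it is NP-hard to distinguish families of $4$-element subsets that can all be split by one coloring from families of which every coloring splits at most a $7/8+\zeta$ fraction. We take $7/8+\zeta=9/10$.

Given a family, build a corridor with $\ell=3$ and $k=\lfloor B/3\rfloor$. The cells of each layer are the elements of $[m]$. Each entrance leads to its own copy of a uniformly random set $F$ of the family. There the four actions select an element of $F$ as the cell.

If a coloring splits all sets, select a red element when coming from the left and a blue element when coming from the right. Play \textsf{right} exactly on the red cells. Then $f_i=b_i=1$, so $\VT(\sinit)\le B-2$ by Lemma~\ref{lem:corridor}(a).

In the other case, take any stationary policy, and let $x(v)$ be its probability of \textsf{right} at cell $v$ of layer $i$. Then
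\[
f_i+b_i\le1+\E_F\Big[\max_{v\in F}x(v)-\min_{v\in F}x(v)\Big]=1+\int_0^1\Prob_F\big(\{v:x(v)>t\}\text{ splits }F\big)\,dt\le\frac{19}{10}.
\]
By Lemma~\ref{lem:corridor}(b) with $\gamma=1/10$, every stationary policy of cost at most $B-1$ has hitting time $\Omega(T^2/\ln^2T)$, which exceeds $L$. Thus $V^{\star,L}(\sinit)>B-1$.

For the last claim, run the learner on the instance. Then check, by solving linear systems, whether its output lies in $\Pi_L$ and has cost at most $B-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
(i) Let $q_s(s',a)$ be the expected number of times $\pi^\star_{T,s}$, started at $s$, plays $a$ at $s'$. Let $\eta=\epsilon/(2T)$. For a distribution $x$ on $\calS$, define
\[
\mu(s)=(1-\eta)x(s)+\frac\eta S,\qquad q=\sum_s\mu(s)q_s,\qquad \pi_x(a|s)=\frac{q(s,a)}{q(s)},
\]
where $q(s)=\sum_aq(s,a)$. Flow conservation gives $q=\mu+qP_{\pi_x}$ on $\calS$. Also $q(s)\ge\eta/S$ and $q(\calS)\le T$.

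Fix $U\subseteq\calS$, and suppose that a policy in $\Pi_T$ visits $U$ with probability $v$. It then spends at most $vT$ steps in $U$ in expectation, and it leaves $U$ at least $v$ times in expectation. Averaging over $\mu$, the flow of $q$ out of $U$ is at least $q(U)/T$. Lemma~\ref{lem:cheeger} with $\phi=1/T$ shows that every $\pi_x$ satisfies the claimed bound on the hitting time.

It remains to choose $x$. The map $z(x)=V^{\pi_x}-\VT$ is continuous and satisfies $z(x)\ge-T$. Moreover, $\mu^\top V^{\pi_x}=\sum_{s,a}q(s,a)c(s,a)=\mu^\top\VT$, that is, $\mu^\top z(x)=0$. Kakutani's theorem, applied to $x\mapsto\arg\max_{x'}x'^\top z(x)$ on the simplex, gives an $x$ with $x^\top z(x)=\max_sz_s(x)$. For this $x$,
\[
(1-\eta)\max_sz_s(x)=-\frac\eta S\sum_sz_s(x)\le\eta T,
\]
so $z(x)\le\epsilon$ at every state.

(ii) Take two corridors, each with one cell per layer, $\ell=2$ and $k=\lfloor B/2\rfloor$. They share $\spay$ and $\swait$, and $\swait$ has one \textsf{leave} action for each of them. Let $u_j$ be the left entrance of the first layer of corridor $j\in\{1,2\}$. Consider the policy that plays \textsf{right} in corridor $j$, plays \textsf{left} in the other corridor, and leaves $\swait$ through the other corridor with probability $1/B$. Its hitting time is at most $4B$. As in Lemma~\ref{lem:corridor}(a), it gives $\VT(u_j)\le B-2$.

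Every stationary policy has $f_i+b_i=1$, so \eqref{eq:trip} holds in both corridors with $\gamma=1$. Suppose that $\pi$ is $(1,T)$-optimal and $\norm{T^\pi}_\infty\le n/(4\ln(8B))$. By Lemma~\ref{lem:tail}, $\Prob(\tau>n)\le\frac1{4B}$ from every state. From $u_j$, the policy avoids $\spay$ with probability at least $1/B$, so $\theta_n\ge\frac1{2B}$ in both corridors. By \eqref{eq:trip}, $n\theta'_n\le2/B$ in both. From $\swait$ we then have $\Prob(\tau\le n)\le pn+4/B<1-\frac1{4B}$, a contradiction.
\end{proof}

\section{Omitted Details in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Guarantee of the Teacher}

We write $V^\pi_h$ and $V^\star_h$ for the value functions of $\calM_{H,c_f}$ at stage $h$. Since $4T\le H$, they lie in $[0,2H]$.

\begin{lemma}\label{lem:fh}
For $\epsilon'\in(0,1]$, one can compute in polynomial time, from $\otil(SA(H^3/\epsilon'^2+H^5))$ samples, a policy $\nu$ such that $V^\nu_1\le V^\star_1+\epsilon'$ with probability at least $1-\delta/2$.
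\end{lemma}
\begin{proof}
First run backward induction with $\otil(H^4)$ fresh samples for each $(s,a,h)$. By Hoeffding's inequality every backup has error at most $1/H$. The result $\bar V$ thus satisfies $\norm{\bar V_h-V^\star_h}_\infty\le1$ for all $h$.

Next, form an empirical kernel $\widehat P$ from $n$ new samples per pair, and independent empirical kernels $\widehat P^h$ from $n'$ samples per pair. Set $\hatV_{H+1}=c_f$ and
\[
\widehat Q_h(s,a)=c(s,a)+\widehat P_{s,a}\bar V_{h+1}+\widehat P^h_{s,a}(\hatV_{h+1}-\bar V_{h+1}),\qquad \hatV_h(s)=\min_a\widehat Q_h(s,a).
\]
Let $\nu$ be greedy, and let $e_h(s,a)=\widehat Q_h(s,a)-c(s,a)-P_{s,a}\hatV_{h+1}$.

We show by backward induction that $\hatV_h-\frac{\epsilon'}2\le V^\star_h\le V^\nu_h\le\hatV_h+\frac{\epsilon'}2$. Suppose that this holds at all stages after $h$. At those stages $\bar V$ is within $2$ of each of $\hatV$, $V^\star$ and $V^\nu$. Bernstein's inequality for $\widehat P$ and Hoeffding's inequality for the fresh kernels give, for $j\ge h$,
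\[
|e_j(s,a)|\le\otil\Big(\sqrt{\fV(P_{s,a},\bar V_{j+1})/n}+H/n+1/\sqrt{n'}\Big).
\]
Let $\pi$ be $\nu$ or a deterministic optimal policy $\pi^\star$. Then $\fV(P_{s,a},\bar V_{j+1})\le2\fV(P_{s,a},V^\pi_{j+1})+8$. By the law of total variance, these variances sum to $O(H^2)$ in expectation along $\pi$. By Cauchy--Schwarz,
\[
\E_\pi\sum_{j\ge h}|e_j(s_j,a_j)|\le\otil\big(\sqrt{H^3/n}+H^2/n+H/\sqrt{n'}\big)\le\epsilon'/2
\]
for suitable $n=\otil(H^3/\epsilon'^2)$ and $n'=\otil(H^2/\epsilon'^2)$. Since $\hatV_h-V^\nu_h=\E_\nu\sum_{j\ge h}e_j$ and $\hatV_h-V^\star_h\le\E_{\pi^\star}\sum_{j\ge h}e_j$, the induction closes. A union bound over $(s,a,h)$ finishes the proof.
\end{proof}

Running $\pi^\star_{T,s}$ for $H$ steps and using Lemma~\ref{lem:tail} gives $V^\star_1(s)\le\VT(s)+8Te^{-H/(4T)}\le\VT(s)+\epsilon/4$. On the event of Lemma~\ref{lem:fh}, we therefore have $V^\nu_1\le\VT+\epsilon/2\le2T$. Since the terminal cost is $4T$, each period reaches the goal with probability at least $1/2$. Together with Lemma~\ref{lem:extend}, this gives
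\begin{equation}\label{eq:teacher}
V^\nu(\sinit)\le\VT(\sinit)+\epsilon/2,\qquad \Prob(\tau>\Lambda)\le2^{-\iota}\ \text{ from every state}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Condition on a teacher that satisfies \eqref{eq:teacher}. Let $\mu(s)$ be the number of trajectories started at $s$. There are at most $2n_1$ trajectories and $2n_1\Lambda$ simulated transitions $(s_t,a_t,s'_t)$. With Lemma~\ref{lem:fh}, this gives the sample complexity and the running time.

Below we use a constant number of families of concentration events. Each family fails with probability $O(Se^{-\iota})$, and the constants in $O(\cdot)$ do not depend on the constant $C$ in the definition of $\iota$. We take $C$ large enough that the total failure probability is at most $\delta/4$, that $2n_12^{-\iota}\le\delta/4$, and that $64+32\ln(2n_1\Lambda)\le\iota$. Then the number $R$ of trajectories that are cut before reaching $g$ satisfies $\E R\le\delta/4$. We work on the event $R=0$, except when taking expectations. Put $\phi=1/(2\Lambda)$.

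\emph{Step 1: the output is fast.} For nonempty $U\subseteq\calS$, let $X_U$ count the simulated transitions from $U$ to $\calS_+\setminus U$. Its compensator is
\[
Y_U=\sum_t\mathbb{I}\{s_t\in U\}P_{s_t,a_t}(\calS_+\setminus U)=\sum_{s\in U}\N(s)P_{\hatpi}(s,\calS_+\setminus U).
\]
Let $W_U$ be the number of trajectories that take an action in $U$. Then
\begin{equation}\label{eq:count}
X_U\ge W_U-R,\qquad W_U\ge\max\{n_0|U|,\ \N(U)/\Lambda\}.
\end{equation}
The exponential supermartingale for sums of indicators gives $\E\exp(X_U-(e-1)Y_U)\le1$. So $X_U\le(e-1)Y_U+\iota|U|$ holds for all $U$, except with probability $(1+e^{-\iota})^S-1$. Since $n_0\ge8\iota$, we obtain $Y_U\ge X_U/2\ge\phi\,\N(U)$.

For $s\in\calS$, let $\xi(s)=\sum_t(P_{s_t,a_t}(s)-\mathbb{I}\{s'_t=s\})$. There are $\N(s)-\mu(s)$ transitions into $s$, so
\begin{equation}\label{eq:flow}
\N P_{\hatpi}=\N-\mu+\xi\quad\text{on }\calS.
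\end{equation}
The martingale $\xi(s)$ has predictable variance at most $\sum_tP_{s_t,a_t}(s)\le\N(s)+|\xi(s)|$. Freedman's inequality, with a union bound over dyadic values of the variance, gives $|\xi(s)|=O(\sqrt{(\N(s)+|\xi(s)|)\iota}+\iota)$. As $\N(s)\ge n_0=\iota^2\Lambda^4$, this yields
\begin{equation}\label{eq:xi}
|\xi(s)|=O\big(\sqrt{\N(s)\iota}\big)\quad\text{and}\quad|\xi(s)|\le\phi^2\N(s)/8 .
\end{equation}
Lemma~\ref{lem:cheeger} now applies to $P_{\hatpi}$ with weights $\N$. It gives $\hatpi\in\Pi_L$ for $L=\iota\Lambda^2$. It also shows that $(I-P_{\hatpi})^{-1}$ has operator norm at most $64\Lambda^2$ for the norm $\norm{f}_{\N}^2=\sum_s\N(s)f(s)^2$.

\emph{Step 2: a reference policy.} Let $q(s,a)=\E\N(s,a)$ and $\pi(a|s)=q(s,a)/q(s)$. This policy does not depend on the simulations. There are at most $\N(s)-\mu(s)+R$ transitions into $s$, and $\E R\le1\le\mu(s)$, so $qP_\pi\le q$. By \eqref{eq:count}, the flow of $q$ out of $U$ is $\E X_U\ge\E W_U/2\ge\phi\,q(U)$. Lemma~\ref{lem:cheeger} gives $\pi\in\Pi_L$, and in particular $0\le V^\pi\le L$. Define
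\[
Z(s)=\sum_a\N(s,a)\big(c(s,a)+P_{s,a}V^\pi-V^\pi(s)\big).
\]
By the Bellman equation for $\pi$, $\E Z(s)=0$. Moreover, $Z(s)$ is a sum of independent terms, one per trajectory. Each term is bounded in absolute value by $2L$ times the number of visits of that trajectory to $s$, which is at most $\Lambda$. Their second moments thus sum to at most $4L^2\Lambda q(s)$. Since $q(s)\ge n_0$, Bernstein's inequality gives $|Z(s)|=O(L\sqrt{\Lambda q(s)\iota})$, and likewise $\N(s)\ge q(s)/2$. We have $(I-P_{\hatpi})(V^{\hatpi}-V^\pi)=Z/\N$, so Step 1 yields
\begin{equation}\label{eq:stable}
\norm{V^{\hatpi}-V^\pi}_{\N}\le64\Lambda^2\Big(\sum_s\frac{Z(s)^2}{\N(s)}\Big)^{1/2}=O\big(\Lambda^2L\sqrt{S\Lambda\iota}\big).
\end{equation}

\emph{Step 3: the output is cheap.} Multiply $(I-P_{\hatpi})V^{\hatpi}=c_{\hatpi}$ by $\N$ and use \eqref{eq:flow}. This gives
\[
n_1V^{\hatpi}(\sinit)\le\mu^\top V^{\hatpi}=\sum_tc(s_t,a_t)+\xi^\top V^\pi+\xi^\top(V^{\hatpi}-V^\pi).
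\]
By Hoeffding's inequality, the first term is at most $n_1V^\nu(\sinit)+\Lambda\sqrt{n_1\iota}+Sn_0\Lambda$. The second is a martingale with at most $2n_1\Lambda$ increments bounded by $L$, so it is $O(L\sqrt{n_1\Lambda\iota})$ by Azuma's inequality. By Cauchy--Schwarz, \eqref{eq:xi} and \eqref{eq:stable}, the third is $O(S\iota L\Lambda^{5/2})$. Dividing by $n_1$ and inserting the values of $L$, $n_0$ and $n_1$,
\[
V^{\hatpi}(\sinit)-V^\nu(\sinit)\le O\Big(\frac{\iota^{3/2}\Lambda^{5/2}}{\sqrt{n_1}}+\frac{S\iota^2\Lambda^5}{n_1}\Big)=O\Big(\frac{\epsilon}{\sqrt\iota}\Big).
\]
This is at most $\epsilon/2$ for $C$ large enough, and \eqref{eq:teacher} concludes the proof.
\end{proof}

\section{Omitted Details in Section~\ref{sec:near}}\label{app:near}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The instance $\calM_q$ has states $\sinit$, $o$ and $\spay$. At $\sinit$, action \textsf{slow} reaches $g$ with probability $1/T$, and \textsf{fast} moves to $\spay$. At $o$, \textsf{slow} reaches $g$ with probability $q$, and \textsf{fast} moves to $\sinit$ with probability $1/B$. With the remaining probability the state does not change. Always playing \textsf{fast} has hitting time $2B+1\le T/2$.

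For $q=1/T$, always playing \textsf{slow} is in $\Pi_T$, so $\VT(\sinit)=0$. Now let $q<1/T$ and $\pi\in\Pi_T$, and put $x=\pi(\textsf{fast}|o)$. The Bellman equation at $o$ reads
\[
0=(1-x)\big(1-qT^\pi(o)\big)+x\big(1+(T^\pi(\sinit)-T^\pi(o))/B\big).
\]
Since $qT^\pi(o)<1$, this forces $T^\pi(\sinit)\le T-B$. If $\pi$ reaches $\spay$ from $\sinit$ with probability $v$, then it plays \textsf{slow} $(1-v)T$ times in expectation. Hence $v\ge B/T$, and $V^\pi(\sinit)\ge T/100>1$.

On $\calM_{1/T}$, a correct algorithm returns a policy of cost at most $1$ within $Q$ queries with probability greater than $1/2$, for some finite $Q$. The probability of this event is continuous in $q$, and the cost of a policy at $\sinit$ does not depend on $q$. For $q$ slightly below $1/T$, the output therefore lies outside $\Pi_T$ with probability greater than $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}

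\begin{proof}[Proof of the upper bound]
Let $\kappa=\epsilon^2/(2500T^3)$. We first prove a simulation bound. Suppose that two kernels $P,P'$ satisfy $\norm{\sqrt{P_{s,a}}-\sqrt{P'_{s,a}}}_2^2\le\kappa$ for all $(s,a)$, and that a stationary $\pi$ has hitting time at most $2T$ under $P$. We claim that, for any cost function in $[0,1]$, the values of $\pi$ under the two kernels differ by at most $\epsilon/2$.

Let $f\in[0,2T]^{\calS}$ be the value under $P$, and let $d=(P'_\pi-P_\pi)f$. By convexity, the rows of $P_\pi$ and $P'_\pi$ obey the same Hellinger bound. Write $u'-u=2\sqrt{u'}(\sqrt{u'}-\sqrt u)-(\sqrt{u'}-\sqrt u)^2$ for their entries, and center $f$ at its mean under $P'_\pi(s,\cdot)$. By Cauchy--Schwarz,
\[
|d(s)|\le2\sqrt{\kappa\,v(s)}+2\kappa T\le\tfrac12,\qquad\text{where } v(s)=\fV(P'_\pi(s,\cdot),f)\le T^2.
\]
Also $f-P'_\pi f=c_\pi-d$. For unit costs this is at least $1/2$, so $\pi$ has hitting time at most $4T$ under $P'$. For general costs it is at most $3/2$, so $v\le P'_\pi f^2-f^2+6T$. Summing along a trajectory under $P'$ gives $\E\sum_tv(s_t)\le24T^2$. The difference of the two values is $\E\sum_td(s_t)$. By Cauchy--Schwarz, its absolute value is at most $2\sqrt{96\kappa T^3}+8\kappa T^2\le\epsilon/2$. This proves the claim.

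The algorithm forms $\widehat P$ from $n$ samples per pair. By the method of types \citep{cover2006}, $\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})>\kappa$ has probability at most $(n+1)^{S+1}e^{-n\kappa}$. The divergence dominates the squared Hellinger distance. So for $n=\otil(S/\kappa)$, the claim applies to $P$ and $\widehat P$, in both directions, with probability at least $1-\delta$.

The algorithm returns a stationary policy of least empirical cost at $\sinit$ among those with empirical hitting time at most $T+\epsilon/2$. By the claim, $\pi^\star_{T,\sinit}$ is a candidate and has empirical cost at most $\VT(\sinit)+\epsilon/2$. Applying the claim again shows that the output lies in $\Pi_{T+\epsilon}$ and has cost at most $\VT(\sinit)+\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $m$ be the largest power of two with $3m+3\le S$. Draw $P_1,\dots,P_N$ as in Lemma~\ref{lem:needle}, with $N=mA$, $k=1$, $\eta=1/16$, $\beta=20\epsilon/B$ and $\rho=1/B$.

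The instance has $m$ cells, and $\sinit$ leads to a uniformly random cell. At a cell, action \textsf{fast} leads to $\spay$. Action \textsf{slow} leads to a state that reaches $g$ after a geometric time of mean $2B$. There is also a complete binary tree with $m$ leaves, in which the actions select a child. The $j$-th pair of a leaf and an action moves, with probability $1/B$, to a cell drawn from $P_j$, and otherwise stays in place. Finally, a state $o$ moves to the root after a geometric time of mean $T+B\vartheta-(\log_2m+3B+1)$, where $\vartheta=\frac18+\frac56\beta$.

For a stationary $\pi$, let $x(v)$ be the probability of \textsf{fast} at cell $v$. Let $\omega(j)$ be the probability of leaving the tree through pair $j$ when starting from the root, and put $P_\omega=\sum_j\omega(j)P_j$. All pairs have the same escape probability, so $\omega$ depends only on $\pi$. We have
\[
V^\pi(\sinit)=B\,\unif x,\qquad T^\pi(o)=T+B(\vartheta-P_\omega x),
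\]
and all other states have hitting time at most $\log_2m+3B+1\le T$.

Consider the policy that selects $j^\star$ and plays \textsf{fast} exactly on a set of $m/8$ cells containing the support of the component $P'$ of $P_{j^\star}$. It has $P_\omega x=\frac18+\frac78\beta'\ge\vartheta$, so $\VT(\sinit)\le B/8$. A valid output thus satisfies
\[
(P_\omega-\unif)x\ge\tfrac56\beta-2\epsilon/B>0.7\beta.
\]
If $\omega(j^\star)\le1/2$, the left side is at most $\frac12(1.01\beta+\beta/3)<0.7\beta$. Hence a valid output has $\omega(j^\star)>1/2$ and identifies $j^\star$. Lemma~\ref{lem:needle} gives
\[
Q\ge\frac{BNn_\star}2=\Omega\Big(\frac{Bm^2A}{\beta^2\ln^4S}\Big)=\Omega\Big(\frac{T^3S^2A}{\epsilon^2\ln^4S}\Big).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:cheeger}
Let $\pi$ be stationary, let $q$ be a positive vector on $\calS$, and let $\phi\in(0,1]$. Suppose that $qP_\pi\le(1+\phi^2/8)q$ on $\calS$, and that $\sum_{s\in U}q(s)P_\pi(s,\calS_+\setminus U)\ge\phi\,q(U)$ for all $U\subseteq\calS$. Then $(I-P_\pi)^{-1}$ has operator norm at most $16/\phi^2$ for the norm $\norm{f}^2=\sum_sq(s)f(s)^2$, and
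\[
T^\pi(s)\le\frac{8}{\phi^2}\Big(2+\ln\frac{q(\calS)}{q(s)}\Big)\quad\text{for all }s.
\]
\end{lemma}
\begin{proof}
Let $F(s,s')=q(s)P_\pi(s,s')$ for $s\in\calS$ and $s'\in\calS_+$. For $f\ge0$, put $\mathcal{E}=\sum_{s,s'}F(s,s')(f(s)-f(s'))^2$. Integrating the second assumption over the level sets of $f^2$, and then using Cauchy--Schwarz, gives
\[
\phi\norm f^2\le\sum_{s,s'}F(s,s')\big(f(s)^2-f(s')^2\big)_+\le2\norm f\sqrt{\mathcal{E}}.
\]
By the first assumption, $\mathcal{E}\le2\langle f,(I-P_\pi)f\rangle+\phi^2\norm f^2/8$. Hence $\langle f,(I-P_\pi)f\rangle\ge\phi^2\norm f^2/16$. This extends to signed $f$, because $\langle f,P_\pi f\rangle\le\langle|f|,P_\pi|f|\rangle$. The first claim follows.

Now let $f_t=e^{-t(I-P_\pi)}\mathbf 1$, whose entries lie in $[0,1]$. Differentiating $\norm{f_t}^2$ gives $\norm{f_t}\le e^{-\phi^2t/16}\sqrt{q(\calS)}$. Therefore
\[
T^\pi(s)=\int_0^\infty f_t(s)\,dt\le\int_0^\infty\min\Big\{1,\sqrt{q(\calS)/q(s)}\,e^{-\phi^2t/16}\Big\}\,dt,
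\]
and the last integral equals the stated bound.
\end{proof}

\begin{lemma}[{\citealp[Lemma 6]{rosenberg2020}}]\label{lem:tail}
If $\pi\in\Pi_L$, then $\Prob(\tau>n)\le2e^{-n/(4L)}$ from every state and for every $n$.
\end{lemma}

\begin{lemma}[{\citealp[Section 4]{chen2023reaching}}]\label{lem:extend}
If a policy $\nu$ of $\calM_{H,c_f}$ satisfies $V^\nu_1\le c_f$ on $\calS_+$, then its periodic extension satisfies $V^\nu\le V^\nu_1$ in $\calM$.
\end{lemma}

\end{document}
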